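# Counting the Local Maxima of Memoryless Policy Optimization in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of local maximizers of the discounted reward over the memoryless stochastic policies of a finite POMDP with $n$ states, $k$ observations and $m$ actions. For $k\ge 12(n-1)$, the largest possible number of strict local maximizers is $(\Theta(k/n))^{2(n-1)}$ for every fixed $m\ge4$, and $(\Theta(k/n))^{n-1}$ for $m=2$. We then show that the number of robust maximizers is bounded independently of $k$ and $m$. Fix $n$ and the discount factor, and let the rewards be bounded by one. At most $O(\varepsilon^{-(n-1)/2})$ local maximizers are protected by a barrier of height $\varepsilon$. After a uniform random perturbation of size $\sigma$ of both the initial distribution and the state rewards, the stationary policies form $O(\sigma^{-(n-1)})$ connected components in expectation. Both exponents are optimal among bounds that do not depend on $k$ and $m$.

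## 1 Introduction

Markov decision processes (MDPs) are the standard model of sequential decision-making (Puterman, 2005). Their reward is not concave in the policy. Nevertheless, every stationary point is globally optimal when the initial distribution has full support (Agarwal et al., 2021; Bhandari & Russo, 2024).

In a partially observable Markov decision process (POMDP), the agent sees only a signal of the state (Åström, 1965). Memoryless stochastic policies are a natural class in this setting (Singh et al., 1994). Optimizing over them is NP-hard (Vlassis et al., 2012), and suboptimal local maximizers occur.

Müller & Montúfar (2022) raised the question of how many local maximizers there are. Anderson & Montúfar (2026) described the set of feasible value functions by polynomial inequalities and proposed this set as a tool for answering it. Their experiments on random POMDPs found only two or three local optima on average.

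We give matching upper and lower bounds for three versions of the question: the worst case, maximizers of a given depth, and randomly perturbed models.

### 1.1 Contributions

Write $d=n-1$, and let $D=k(m-1)$ be the dimension of the policy polytope.

- For $k\ge12d$, the largest number of strict local maximizers is $(\Theta(k/d))^{2d}$ for fixed $m\ge4$ and $(\Theta(k/d))^d$ for $m=2$. For $m=3$ we only place the exponent between $\max(d,2d-2)$ and $2d$ (Theorem 3.5). In the opposite regime $d\ge2D$, the number is $(\Theta(d/D))^D$ (Theorem 3.6).
- With rewards bounded by one, at most $C\varepsilon^{-d/2}$ local maximizers have depth exceeding $\varepsilon\le 1$. The constant depends only on $n$ and the discount factor (Theorem 4.3).
- Under the same normalization, a perturbation of size $\sigma$ of the initial distribution and the state rewards leaves at most $C\sigma^{-d}$ components of stationary policies in expectation (Theorem 4.4).
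- The last two bounds are attained, up to constants, by POMDPs with one observation and sufficiently many actions (Theorem 4.5).

### 1.2 Related Works

Dadashi et al. (2019) showed that the value functions of an MDP form a possibly nonconvex polytope. Anderson & Montúfar (2026, Theorem 4.4) treat POMDPs by fixing a candidate value function and reading the Bellman equation as a linear feasibility problem in the policy. Our worst-case upper bound starts from this observation.

The closest results on counting are by Müller & Montúfar (2022) and, for state aggregation, Dressler et al. (2024). They bound the number of critical points on the faces of the policy polytope. The number of faces is exponential in $k$. We show that for fixed $n$ only polynomially many faces can carry a strict local maximizer, and we supply lower bounds of the same order. Methods for escaping local optima are studied by Poupart et al. (2011) and DeWeese & Qu (2026).

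Several of our tools come from elsewhere. Counting cells of an arrangement is a standard device in low-rank quadratic optimization (Allemand et al., 2001). Vavasis (1992) approximates quadratic programs by subdividing only the nonconvex directions, as we do in Proposition 4.2. The change of variables behind Theorem 4.4 is due to Minty (1962), and Alberti & Ambrosio (1999) use it for area bounds. Our perturbation model is in the spirit of smoothed analysis (Spielman & Teng, 2004). Our notion of depth is a form of topological persistence (Edelsbrunner et al., 2002).

## 2 Preliminaries

### 2.1 Markov Decision Processes

A POMDP has states $\mathcal S=\{0,\dots,d\}$ with $d\ge1$, a set $\mathcal O$ of $k$ observations, and a set $\mathcal A$ of $m\ge2$ actions. It has a transition kernel $\alpha$, an observation kernel $\beta$, rewards $r(s,a)$ and a discount factor $\gamma\in(0,1)$. We put $H=1/(1-\gamma)$.

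The memoryless policies form the polytope $\Pi=\Delta_{\mathcal A}^{\mathcal O}$. A policy $\pi$ induces a state transition matrix $P^\pi$ and a reward vector $r^\pi$. Its Bellman operator is linear in $\pi$:
$$
T_\pi x=r^\pi+\gamma P^\pi x=\sum_{o,a}\pi(a|o)\,u_{o,a}(x),\qquad
u_{o,a}(x)_s=\beta(o|s)\Big(r(s,a)+\gamma\sum_{s'}\alpha(s'|s,a)x_{s'}\Big).
$$
The value function $V^\pi$ is the unique fixed point of $T_\pi$. For an initial distribution $\rho$, the objective and the discounted state occupancy are
$$
J(\pi)=\rho\cdot V^\pi,\qquad y^\pi=(I-\gamma P^\pi)^{-\top}\rho .
$$
The entries of $y^\pi$ are nonnegative and sum to $H$.

The identity $(I-\gamma P^{\pi'})(V^{\pi'}-V^\pi)=T_{\pi'}V^\pi-T_\pi V^\pi$ gives the usual policy gradient formula
$$
DJ(\pi)[\pi'-\pi]=y^\pi\cdot(T_{\pi'}V^\pi-T_\pi V^\pi). \tag{1}
$$

### 2.2 Local Maximizers and Their Depth

A policy $\pi$ is *stationary* if (1) is nonpositive for every $\pi'\in\Pi$. Every local maximizer is stationary.

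For $\varepsilon\ge0$, we call $\pi$ an *$\varepsilon$-peak* if it is the unique maximizer of $J$ on its connected component of $\{J\ge J(\pi)-\varepsilon\}$. Thus any path from $\pi$ to another policy that is at least as good must lose more than $\varepsilon$ on the way. The $0$-peaks are the strict local maximizers.

For fixed $\gamma$, let $N(n,k,m)$ be the largest number of strict local maximizers, over all POMDPs of these sizes and all $\rho$.

## 3 Local Maximizers in the Worst Case

In this section and Appendix A, $C$ denotes an absolute constant that may change between occurrences.

### 3.1 Faces That Carry a Maximizer

We say that a face of $\Pi$ *carries* the policies in its relative interior.

**Proposition 3.1.** A face that carries a strict local maximizer has dimension at most $n$. If $k\ge2d$, there are at most $(Cm^2k/d)^{2d}$ such faces, and at most $(Ck/d)^d$ when $m=2$.

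**Proposition 3.2.** A face of dimension $\ell\le n$ carries at most $2^\ell\binom{2n}{\ell}$ strict local maximizers.

*Proofs.* See Appendices A.1 and A.2. ∎

### 3.2 Products of Two Linear Forms

Our lower bounds come from functions of the form
$$
G(t)=(e\cdot t)(f\cdot t)+c\cdot t,\qquad t\in[0,1]^h,\quad f_j\ne0\ \text{ for all } j. \tag{2}
$$
We call the numbers $e_j/f_j$ the *ratios* of $G$. A local maximizer on a cube is *nondegenerate* if two conditions hold. The inward derivative is negative in every coordinate equal to $0$ or $1$, and the Hessian in the remaining coordinates is negative definite.

Such a maximizer is strict. By the implicit function theorem, it persists under perturbations that are small in $C^2$.

**Proposition 3.3.** Let $K\ge2$.

1. Some function (2) with $h=K$ and a single ratio has $K+1$ nondegenerate maximizers.
2. Some function (2) with $h=3K$ and ratios $-\frac13,-1,-3$ has at least $2K(K-1)$ nondegenerate maximizers.

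*Proof.* On $[0,1]^K$ define
$$
W=\sum_i(2i-1)w_i-\Big(\sum_iw_i\Big)^2=\sum_iw_i(1-w_i)+2\sum_{j<i}w_i(1-w_j).
$$
This function is nonnegative and vanishes at the $K+1$ points $(1,\dots,1,0,\dots,0)$. The terms $w_i(1-w_i)$ make all inward derivatives positive there. So $G=-W$ proves part 1.

For part 2, take variables $p_i,q_i,w_i\in[0,1]$ for $1\le i\le K$. Put $p=\sum p_i$, $q=\sum q_i$ and $w=\frac1K\sum w_i$. The gap in a discrete form of Young's inequality is
$$
Y=\sum_i(i-1)p_i+\sum_jjq_j-pq=\sum_{j<i}p_i(1-q_j)+\sum_{i\le j}q_j(1-p_i)\ge0 .
$$
Define
$$
G=-16Y-12(p-q-w)^2-3W/K^2\le0 .
$$
Its quadratic part factors:
$$
16pq-12(p-q-w)^2+3w^2=(-2p+6q+3w)(6p-2q-3w).
$$
Hence $G$ has the form (2) with the stated ratios.

Choose $(w_i)=(1,\dots,1,0,\dots,0)$ with $0<w<1$, which can be done in $K-1$ ways. Next choose
$$
(p_1,q_1,p_2,q_2,\dots,p_K,q_K)=(1,\dots,1,\tau,0,\dots,0),
$$
with $\tau$ in any of the $2K$ positions. Take $\tau=w$ if that position is a $p_i$, and $\tau=1-w$ if it is a $q_i$. Then $Y=W=0$ and $p-q=w$, so $G=0$.

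For any two consecutive entries $v,v'$ of the displayed list, $Y$ contains the term $v'(1-v)$. Lowering an entry from $1$, or raising one from $0$, increases such a term at first order. Every term of $-G$ is nonnegative and vanishes at our point, so no cancellation occurs. The variables $w_i$ are handled as in part 1. Finally, the second derivative of $G$ in the one fractional coordinate is $-24$. ∎

The zero set of $Y$ is a staircase along which $p-q$ crosses $[0,1]$ exactly $2K$ times. The same variables $w_i$ create maximizers on every step, which makes the count quadratic. A POMDP can simulate one copy of $G$ per state, apart from one or two auxiliary states.

**Proposition 3.4.** Suppose that a function (2) has $N_0$ nondegenerate maximizers, and let $k\ge dh+3$.

1. If its ratios take at most $m-1$ values, then $N(n,k,m)\ge N_0^{\,d}$.
2. If its ratios lie in $\{-\frac13,-1,-3\}$ and $d\ge2$, then $N(n,k,3)\ge N_0^{\,d-1}$.

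In both cases $\rho$ can be chosen with full support.

*Proof.* See Appendix A.3. ∎

### 3.3 The Worst-Case Count

**Theorem 3.5 (Many observations).** For every $\gamma\in(0,1)$ and $k\ge12d$,
$$
\begin{aligned}
(k/6d)^{d}&\le N(n,k,2)\le(Ck/d)^{d},\\
(k/6d)^{\max(d,\,2d-2)}&\le N(n,k,3)\le(Ck/d)^{2d},\\
(k/6d)^{2d}&\le N(n,k,m)\le(Cm^2k/d)^{2d}\qquad(m\ge4).
\end{aligned}
$$

*Proof.* The upper bounds follow from Propositions 3.1 and 3.2, because $2^\ell\binom{2n}\ell\le8^n\le64^d$.

For the lower bounds, take $K=\lfloor k/4d\rfloor\ge3$. Then $3Kd+3\le k$, $K\ge k/6d$ and $2K(K-1)\ge K^2$. Apply Proposition 3.4 to the two functions in Proposition 3.3. ∎

**Theorem 3.6 (Many states).** For every $\gamma\in(0,1)$ and $d\ge2D$,
$$
(d/4D)^D\le N(n,k,m)\le(Cd/D)^D .
$$

*Proof.* See Appendix A.4. ∎

## 4 Local Maximizers That Are Deep or Survive Noise

We now assume $|r(s,a)|\le1$. In this section, Section 5 and Appendix B, positive constants $c,C$ depend only on $n$ and $\gamma$.

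We vary the initial distribution and add a bonus $\xi_s$ to all rewards in state $s$. A common bonus has no effect on the landscape, so we set $\xi_0=0$. The parameters are
$$
\theta=(\rho_1,\dots,\rho_d,\xi_1,\dots,\xi_d)\in\Theta=\{\rho\in\Delta_{\mathcal S}\}\times[-1,1]^d\subset\mathbb R^{2d}.
$$
Write $J_\theta$, $V^\pi_\theta$ and $y^\pi_\theta$ for the resulting quantities. The operator $T_\pi$ keeps the unperturbed rewards.

### 4.1 Stationary Policies in Value and Occupancy Coordinates

Given $z=(x_1,\dots,x_d,y_1,\dots,y_d)\in\mathbb R^{2d}$, set $x_0=0$ and $y_0=H-\sum_{s\ge1}y_s$. Define
$$
g_\pi(z)=y\cdot(T_\pi x-x),\qquad
z^\pi_\theta=\big((V^\pi_\theta(s)-V^\pi_\theta(0))_{s\ge1},\ (y^\pi_\theta(s))_{s\ge1}\big).
$$
Then $g_\pi(z)+\theta\cdot z$ is the usual Lagrangian of the Bellman equation. It is affine in $\pi$.

**Proposition 4.1.** There are symmetric matrices $M_\pi$, independent of $\theta$, such that
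$$
g_\pi(z)+\theta\cdot z=J_\theta(\pi)+\tfrac12(z-z^\pi_\theta)^\top M_\pi(z-z^\pi_\theta). \tag{3}
$$
Each $M_\pi$ has $d$ eigenvalues in $[\mu,\Lambda]$ and $d$ in $[-\Lambda,-\mu]$, where $0<\mu\le\Lambda$ depend only on $n$ and $\gamma$. Moreover:

1. For given $\theta$ and $z$, the stationary policies with $z^\pi_\theta=z$ form a polytope on which $J_\theta$ is constant.
2. Let $\pi$ be stationary for $\theta$ and $\pi'$ for $\theta'$. Then $\Delta=z^{\pi'}_{\theta'}-z^\pi_\theta$ satisfies
$$
\tfrac12\Delta^\top(M_\pi+M_{\pi'})\Delta\le-(\theta'-\theta)\cdot\Delta . \tag{4}
$$

*Proof.* See Appendix B.1. ∎

Inequality (4) removes half of the $2d$ degrees of freedom. Let $Z(\theta)$ be the set of points $z^\pi_\theta$ with $\pi$ stationary for $\theta$.

**Proposition 4.2.** Let $0<\delta\le\operatorname{diam}\Theta$, and let $Q\subseteq\Theta$ have diameter at most $\delta$. Then $\bigcup_{\theta\in Q}Z(\theta)$ can be covered by $C\delta^{-d}$ sets of diameter at most $C\delta$.

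*Proof.* The matrices $M_\pi$ have norm at most $\Lambda$. We can therefore divide $\Pi$ into at most $C$ classes, each with a representative matrix $M$, such that $\|M_\pi-M\|\le\mu/2$ throughout the class.

Fix a class, and let $z_-$ be the orthogonal projection of $z$ onto the negative eigenspace of $M$. For two policies in the class that are stationary for parameters in $Q$, (4) gives
$$
\delta|\Delta|\ \ge\ \Delta^\top M\Delta-\tfrac\mu2|\Delta|^2\ \ge\ \tfrac\mu2|\Delta|^2-(\Lambda+\mu)|\Delta_-|^2 .
$$
Thus $|\Delta_-|\le\delta$ implies $|\Delta|\le C\delta$.

All points $z^\pi_\theta$ have norm at most $C$, and the negative eigenspace has dimension $d$. Their projections can therefore be covered by $C\delta^{-d}$ sets of diameter $\delta$. The corresponding subsets of each class give the required cover. ∎

### 4.2 Bounds Independent of the Observations and Actions

**Theorem 4.3 (Deep maximizers).** Consider a POMDP with $n$ states and $|r|\le1$. For every $\theta\in\Theta$ and $0<\varepsilon\le1$, the objective $J_\theta$ has at most $C\varepsilon^{-(n-1)/2}$ $\varepsilon$-peaks.

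*Proof.* See Appendix B.2. ∎

Taking $\xi=0$ gives the bound for the unperturbed POMDP and every initial distribution.

**Theorem 4.4 (Stationary policies under noise).** Consider a POMDP with $n$ states and $|r|\le1$. Every compact $Q\subseteq\Theta$ of positive volume satisfies
$$
\int_Q\#Z(\theta)\,d\theta\le C(\operatorname{diam}Q)^{n-1}. \tag{5}
$$
In particular, let $\theta$ be uniform on a cube of side $\sigma$ in $\Theta$. Almost surely, the stationary policies form finitely many disjoint polytopes. The expected number of these polytopes, and hence of strict local maximizers, is at most $C\sigma^{-(n-1)}$.

*Proof.* See Appendix B.3. ∎

**Theorem 4.5 (Optimality of the exponents).** For all $0<\sigma,\varepsilon\le c$, there are a POMDP with $n$ states, one observation and $|r|\le1$, and a cube $Q\subset\Theta$ of side $\sigma$, with the following property. For every $\theta\in Q$, the number of $\varepsilon$-peaks is at least
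$$
c\min\{\sigma^{-1},\varepsilon^{-1/2}\}^{\,n-1}.
$$
The number of actions depends on $\sigma$ and $\varepsilon$.

*Proof.* See Appendix B.4. ∎

## 5 Implications and Examples

**Two hidden states.** With two states and four actions, the worst-case number of strict local maximizers is $\Theta(k^2)$. Only $O(\varepsilon^{-1/2})$ of them can be $\varepsilon$-peaks. More generally, fix $n$ and $m\ge4$, and rescale the examples of Theorem 3.5 so that $|r|\le1$. Theorem 4.3 shows that at least half of their maximizers have depth $O(k^{-4})$.

**Random rewards.** The experiments of Anderson & Montúfar (2026) draw $\rho$ uniformly from the simplex and the rewards independently and uniformly from an interval. Under this distribution, no choice of kernels can make the expected number of maximizers grow without bound in $k$.

**Corollary 5.1.** Fix any $\alpha$ and $\beta$, and draw $\rho$ and $r$ independently as above. The expected number of strict local maximizers is at most $Cm^{n-1}$.

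*Proof.* Rescale the rewards to $[0,1]$. For $s\ge1$, put $\xi_s=\min_ar(s,a)$ and let $R_s$ be the range of $r(s,\cdot)$. Conditionally on the rewards $r(s,a)-\xi_s$, the bonuses $\xi_s$ are independent and uniform on $[0,1-R_s]$.

By (5) with $Q=\Theta$, the conditional expectation is at most $C\prod_{s\ge1}(1-R_s)^{-1}$. The ranges are independent with density $m(m-1)R^{m-2}(1-R)$. Hence each factor has mean $m$. ∎

**Finite memory.** Consider controllers with $L$ memory states that jointly draw an action and the next memory state. They are the memoryless policies of a POMDP with $nL$ states. Theorem 4.3 therefore applies to them with $nL$ in place of $n$.

## 6 Conclusion

For a fixed number of states and a fixed number $m\ge4$ of actions, a POMDP can have on the order of $k^{2(n-1)}$ strict local maximizers, and no more. If we ignore shallow maximizers or perturb the model, the numbers of observations and actions drop out of the bound.

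Several questions remain. We have not determined the exact exponent for three actions, the dependence on $m$ in Theorem 3.5, or the best constants in Section 4. Our perturbation acts on both $\rho$ and the rewards. Perturbing only $\rho$ would measure the total curvature of the value function set at its local maximizers, and we do not know the order of that quantity.

## Appendix Contents

- Appendix A: Proofs of Results in Section 3
- Appendix B: Proofs of Results in Section 4

## A Proofs of Results in Section 3

### A.1 Proof of Proposition 3.1

Let the face $F$ carry a strict local maximizer $\pi$, and put $x=V^\pi$. Consider the linear map $\Psi(\pi')=T_{\pi'}x$ from $\Pi$ to $\mathbb R^n$.

The policies with value function $x$ form the convex set $\Psi^{-1}(x)$. Since $J$ is constant there, this set is $\{\pi\}$. As $\pi$ is in the relative interior of $F$, the map $\Psi$ is injective on $F$. Hence $\dim F\le n$.

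Let $E$ be the face of $\Psi(\Pi)$ whose relative interior contains $x$. Choose $w\in\mathbb R^n$ exposing $E$, allowing $w=0$. The relative interior of the face $\Psi^{-1}(E)$ maps onto the relative interior of $E$. It therefore contains a preimage of $x$, which must be $\pi$. Thus
$$
F=\Psi^{-1}(E)=\operatorname*{argmax}_{\pi'\in\Pi}\ w\cdot T_{\pi'}x .
$$
Consequently $F$ is determined by the signs of the $k\binom m2$ quadratic polynomials
$$
w\cdot\big(u_{o,a}(x)-u_{o,b}(x)\big). \tag{6}
$$
These signs do not change if we add a constant to $x$ or multiply $w$ by a positive number. Apart from the case $w=0$, we may assume that $x_0=0$ and that some entry of $w$ is $\pm1$. This leaves $2n$ affine spaces of dimension $2d$.

We use the following bound (Warren, 1968; Pollack & Roy, 1993). A family of $M\ge v$ real polynomials of degree at most two in $v$ variables realizes at most $(CM/v)^v$ sign vectors in $\{-,0,+\}^M$. It gives at most $1+2n(Cm^2k/d)^{2d}$ faces. Enlarging $C$ absorbs the prefactor.

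If $m=2$, then (6) equals $\sum_s\beta(o|s)\zeta_s$ for a vector $\zeta\in\mathbb R^n$ that does not depend on $o$. Normalizing $\zeta$ in the same way leaves $k$ affine functions of $d$ variables. This gives $(Ck/d)^d$. ∎

### A.2 Proof of Proposition 3.2

The case $\ell=0$ is trivial. Otherwise let $t\in\mathbb R^\ell$ be affine coordinates on the face, and take any finite collection of strict local maximizers that it carries.

Surround them by disjoint closed balls in the relative interior, such that $J$ is smaller on each boundary than at the center. For small $v\in\mathbb R^\ell$, the function $J-v\cdot t$ has a critical point inside every ball. By Sard's theorem, we can choose $v$ so that the Hessian is invertible at all these points.

By (1), each critical point gives a solution $(x,y,t)$ of
$$
(I-\gamma P^t)x=r^t,\qquad(I-\gamma P^t)^\top y=\rho,\qquad y\cdot\partial_{t_j}(T_tx)=v_j\quad(1\le j\le\ell).
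$$
The Jacobian of the first $2n$ equations with respect to $(x,y)$ is invertible. Its Schur complement in the full Jacobian is the Hessian of $J$. These solutions are therefore nonsingular, and so they are isolated over $\mathbb C$.

The three groups of equations have multidegrees at most $(1,0,1)$, $(0,1,1)$ and $(1,1,0)$ in $(x,y,t)$. The multihomogeneous Bézout theorem (Morgan & Sommese, 1987) bounds the number of isolated solutions by the coefficient of $X^nY^nT^\ell$ in $(X+T)^n(Y+T)^n(X+Y)^\ell$. This coefficient is
$$
\sum_i\binom ni\binom n{\ell-i}\binom\ell i\le2^\ell\binom{2n}\ell. \qquad∎
$$

### A.3 Proof of Proposition 3.4

The POMDP has $g$ absorbing states, called *hubs*, and $n-g$ other states, called *leaves*. We take $g=1$ in part 1 and $g=2$ in part 2. Each leaf simulates one copy of $G$.

**Step 1: The actions.** We choose vectors $\phi,\psi,\chi^1,\dots,\chi^g\in\mathbb R^{\mathcal A}$ with two properties.

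- Each of $\phi,\chi^1,\dots,\chi^g$ has maximum $0$, attained at a unique action. The vector $\psi$ vanishes at the maximizer of $\phi$.
- For every $j\le h$, there are actions $a_j,a_j'$ with $\phi_{a_j}\ne\phi_{a'_j}$ and weights $\omega_{jv}>0$ such that
$$
\operatorname*{argmax}_a\Big(\phi_a+\sum_v\omega_{jv}\chi^v_a\Big)=\{a_j,a_j'\},\qquad
\frac{\psi_{a_j'}-\psi_{a_j}}{\phi_{a_j'}-\phi_{a_j}}=\frac{e_j}{f_j}. \tag{7}
$$

For part 1, let $\mathcal A=\{0,\dots,m-1\}$, $\phi_a=a-(m-1)$ and $\chi^1_a=-a(a+1)/2$. With weight $1/b$, the increment of $\phi+\chi^1/b$ from $a-1$ to $a$ is $1-a/b$. The maximizers are therefore $b-1$ and $b$. The $m-1$ increments of $\psi$ are free, so we can realize all the ratios.

For part 2, take
$$
\phi=(-4,-1,0),\quad\psi=(4,3,0),\quad\chi^1=(0,-1,-4),\quad\chi^2=(0,-5,-4).
$$
The weights $(1,\frac25)$, $(\frac14,\frac34)$ and $(\frac25,\frac15)$ select the pairs $\{0,1\}$, $\{0,2\}$ and $\{1,2\}$. Their ratios are $-\frac13$, $-1$ and $-3$.

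Order each pair so that $b_j=f_j/(\phi_{a_j'}-\phi_{a_j})$ is positive. Then $b_j(\psi_{a_j'}-\psi_{a_j})=e_j$.

**Step 2: The POMDP.** Fix $\nu>0$ with $\nu|\psi_a|<\frac12$ for all $a$, and put $\kappa=1-\gamma/2$. Let $\delta>0$ be small.

In hub $v$, action $a$ earns $\chi^v_a$. In a leaf it earns $\phi_a$, stays in that leaf with probability $\frac12+\nu\psi_a$, and otherwise moves to hub 1. The initial distribution gives mass $\delta^2$ to each leaf and divides the rest equally among the hubs.

There is an observation $(i,j)$ for every leaf $i$ and every $j\le h$. It is emitted only by that leaf and the hubs, with
$$
\beta\big((i,j)\mid\text{leaf }i\big)=\delta b_j,\qquad
\beta\big((i,j)\mid\text{hub }v\big)=\frac{g(1-\gamma)}{\kappa}\,\delta^3b_j\omega_{jv}(1+\delta\lambda_j).
$$
The real numbers $\lambda_j$ are chosen below, independently of $\delta$.

The remaining probability goes to one default observation shared by the leaves and one default observation for each hub. This uses at most $dh+3$ observations. We reach exactly $k$ by splitting a default observation into copies.

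Let $F$ be the following face of $\Pi$. At each default observation, the policy plays the maximizer of the corresponding vector $\phi$ or $\chi^v$. At $(i,j)$, it plays $a_j'$ with probability $t_{ij}$ and $a_j$ otherwise. Thus $F$ is a cube. Write $t_i=(t_{ij})_j$.

**Step 3: The objective on $F$.** Put $f_0=\sum_jb_j\phi_{a_j}$ and $e_0=\sum_jb_j\psi_{a_j}$. In leaf $i$, the expected reward is $\delta(f\cdot t_i+f_0)$, and the probability of staying is $\frac12+\nu\delta(e\cdot t_i+e_0)$. The hub values are $O(\delta^3)$. Hence
$$
V(\text{leaf }i)=\frac\delta\kappa(f\cdot t_i+f_0)+\frac{\gamma\nu\delta^2}{\kappa^2}(f\cdot t_i+f_0)(e\cdot t_i+e_0)+O(\delta^3).
$$
The tie in (7) gives $b_j\sum_v\omega_{jv}(\chi^v_{a_j'}-\chi^v_{a_j})=-f_j$. Therefore
$$
\frac1g\sum_vV(\text{hub }v)=\text{const}-\frac{\delta^3}\kappa\sum_{i,j}(1+\delta\lambda_j)f_jt_{ij},
$$
where "const" denotes a term independent of $t$.

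We have $J=\frac1g\sum_vV(\text{hub }v)+\delta^2\sum_iV(\text{leaf }i)+O(\delta^5)$. The nonconstant terms of order $\delta^3$ cancel. Since $f_j\ne0$, we can choose $\lambda_j$ so that
$$
e_0f_j+f_0e_j-\frac{\kappa\lambda_jf_j}{\gamma\nu}=c_j .
$$
This yields
$$
J|_F=\text{const}+\frac{\gamma\nu}{\kappa^2}\,\delta^4\sum_iG(t_i)+O(\delta^5).
$$
The function $J|_F$ is analytic in $(\delta,t)$ near $\{0\}\times F$, so the error estimate holds in $C^2(F)$. The sum $\sum_iG(t_i)$ has at least $N_0^{\,n-g}$ nondegenerate maximizers. For small $\delta$, so does $J|_F$.

**Step 4: Leaving $F$ decreases the objective.** Uniformly on $F$, we have $V=O(\delta)$ and
$$
y(\text{leaf }i)=\frac{\delta^2}{\kappa}(1+O(\delta)),\qquad y(\text{hub }v)=\frac{1+O(\delta)}{g(1-\gamma)}.
$$
Thus
$$
y\cdot u_{(i,j),a}(V)=\frac{\delta^3b_j}\kappa\Big(\phi_a+\sum_v\omega_{jv}\chi^v_a+O(\delta)\Big).
$$
At a default observation, the corresponding quantity is a positive multiple of $\phi_a+O(\delta)$ or of $\chi^v_a+O(\delta)$.

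Fix $\delta$ small. By Step 1, at each observation, every action excluded by $F$ has a strictly smaller value of $y\cdot u_{o,a}(V)$ than every allowed action. By continuity, this also holds near $F$.

By (1), a policy near $F$ but outside it is strictly improved by moving its excluded mass to allowed actions. This move ends at a nearby point of $F$. Every strict local maximizer of $J|_F$ is therefore a strict local maximizer on $\Pi$. ∎

### A.4 Proof of Theorem 3.6

The polytope $\Pi$ has at most $2^{km}\le4^D$ faces, each of dimension at most $D\le n$. By Proposition 3.2,
$$
N(n,k,m)\le8^D\binom{2n}D\le(Cd/D)^D .
$$

For the lower bound, let $K=\lfloor d/2D\rfloor\ge d/4D$. Choose distinct $\tau_1,\dots,\tau_K\in(0,1/m)$, and write
$$
-\prod_{i=1}^K(t-\tau_i)^2=\sum_{j=0}^{2K}c_jt^j .
$$
Fix an action $a_0$. For each of the $D$ pairs $(o,a)$ with $a\ne a_0$, create a chain of $2K$ states that all emit $o$. At least one state is left over. Make all leftover states absorbing with reward zero, and call one of them the sink.

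In the $j$th state of chain $(o,a)$, action $a$ earns $c_j\gamma^{1-j}$ and advances the chain, leading to the sink after the last state. Every other action earns zero and leads to the sink. Let $\rho$ be uniform on the first states of the chains. Then
$$
J(\pi)=\text{const}-\frac1D\sum_{o,\ a\ne a_0}\ \prod_{i=1}^K\big(\pi(a|o)-\tau_i\big)^2 .
$$
Every assignment of the values $\tau_i$ to these $D$ coordinates is feasible. So $J$ has exactly $K^D$ global maximizers, and all are strict. ∎

## B Proofs of Results in Section 4

### B.1 Proof of Proposition 4.1

Put $A=I-\gamma P^\pi$. Using $r^\pi+\xi=AV^\pi_\theta$ and $\rho=A^\top y^\pi_\theta$, we obtain
$$
g_\pi(z)+\theta\cdot z=\rho\cdot x+y\cdot A(V^\pi_\theta-x)=J_\theta(\pi)-(y-y^\pi_\theta)\cdot A(x-V^\pi_\theta).
$$
The vector $y-y^\pi_\theta$ has sum zero, and $A\mathbf 1=(1-\gamma)\mathbf 1$. We may therefore replace $V^\pi_\theta$ by $V^\pi_\theta-V^\pi_\theta(0)\mathbf 1$ in the last term. This proves (3) with
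$$
M_\pi=-\begin{pmatrix}0&B^\top\\B&0\end{pmatrix},\qquad B_{ss'}=A_{ss'}-A_{0s'}\quad(s,s'\ge1).
$$

The matrix $B$ represents the map induced by $A$ on $\mathbb R^n/\mathbb R\mathbf 1$, so it is invertible. The set of all $n\times n$ stochastic matrices is compact. Hence the singular values of $B$ lie in an interval $[\mu,\Lambda]$ with $\mu>0$ that depends only on $n$ and $\gamma$. The eigenvalues of $M_\pi$ are these singular values and their negatives.

By (1), $\pi$ is stationary for $\theta$ exactly when it maximizes $\pi'\mapsto g_{\pi'}(z^\pi_\theta)$. By (3), $z=z^\pi_\theta$ exactly when $\nabla g_\pi(z)=-\theta$. Put $g^*=\max_{\pi\in\Pi}g_\pi$. The stationary policies with $z^\pi_\theta=z$ are then the solutions in $\Pi$ of
$$
g_\pi(z)=g^*(z),\qquad\nabla g_\pi(z)=-\theta .
$$
These equations are affine in $\pi$, and every solution has $J_\theta(\pi)=g^*(z)+\theta\cdot z$. This proves part 1.

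For part 2, write $z=z^\pi_\theta$ and $z'=z^{\pi'}_{\theta'}$. Expanding the two quadratics gives
$$
\begin{aligned}
g^*(z')&\ge g_\pi(z')=g^*(z)-\theta\cdot\Delta+\tfrac12\Delta^\top M_\pi\Delta,\\
g^*(z)&\ge g_{\pi'}(z)=g^*(z')+\theta'\cdot\Delta+\tfrac12\Delta^\top M_{\pi'}\Delta .
\end{aligned}
$$
Adding these inequalities gives (4). ∎

### B.2 Proof of Theorem 4.3

Fix $\theta$, omit it from the notation, and put $\Phi_\pi(z)=g_\pi(z)+\theta\cdot z$. Take two policies $\pi,\pi'$. Let $z=z^\pi$, $\Delta=z^{\pi'}-z$ and $\pi_t=(1-t)\pi+t\pi'$ for $t\in[0,1]$.

Since $\Phi_\pi$ is affine in $\pi$, (3) gives
$$
\Phi_{\pi_t}(z)=(1-t)J(\pi)+tJ(\pi')+\tfrac t2\Delta^\top M_{\pi'}\Delta,\qquad
\nabla\Phi_{\pi_t}(z)=-tM_{\pi'}\Delta .
$$
The gradient also equals $M_{\pi_t}(z-z^{\pi_t})$, so $|z-z^{\pi_t}|\le(\Lambda/\mu)|\Delta|$. Applying (3) to $\pi_t$, we conclude that
$$
J(\pi_t)\ge\min\{J(\pi),J(\pi')\}-C|\Delta|^2 . \tag{8}
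$$

Apply Proposition 4.2 with $Q=\{\theta\}$ and $\delta=c\sqrt\varepsilon$. Choose $c$ so small that the error term in (8) is at most $\varepsilon$ whenever $z^\pi$ and $z^{\pi'}$ lie in one set of the cover.

Suppose that two distinct $\varepsilon$-peaks $\pi,\pi'$ have their points in the same set, with $J(\pi)\le J(\pi')$. By (8), the segment between them lies in $\{J\ge J(\pi)-\varepsilon\}$. Then $\pi$ is not the unique maximizer on its component, a contradiction. The number of $\varepsilon$-peaks is therefore at most the size of the cover, which is at most $C\varepsilon^{-d/2}$. ∎

### B.3 Proof of Theorem 4.4

Let $\Gamma=\{(z,\theta):\theta\in Q,\ z\in Z(\theta)\}$. This set is compact, because stationarity is a closed condition on $\Pi\times Q$.

Take two points of $\Gamma$ with differences $\Delta z$ and $\Delta\theta$. By (4), $\Delta\theta\cdot\Delta z\le\Lambda|\Delta z|^2$. For $w=2\Lambda z-\theta$, it follows that
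$$
|\Delta w|^2=|\Delta\theta|^2+4\Lambda\big(\Lambda|\Delta z|^2-\Delta\theta\cdot\Delta z\big)\ge|\Delta\theta|^2 .
$$
So $w$ determines $\theta$, and hence also $z$. The map $(z,\theta)\mapsto w$ is a bijection from $\Gamma$ onto a compact set $\Omega\subset\mathbb R^{2d}$, and $\theta$ is a $1$-Lipschitz function of $w\in\Omega$.

The area inequality states that a $1$-Lipschitz map $\varphi$ from a compact set $\Omega\subset\mathbb R^p$ to $\mathbb R^p$ satisfies $\int\#\varphi^{-1}(\theta)\,d\theta\le\operatorname{vol}\Omega$ (Federer, 1969, 2.10.11). Therefore
$$
\int_Q\#Z(\theta)\,d\theta\le\operatorname{vol}\Omega .
$$
Put $\delta=\operatorname{diam}Q$. By Proposition 4.2, $\Omega$ is covered by $C\delta^{-d}$ sets of diameter at most $C\delta$. Hence $\operatorname{vol}\Omega\le C\delta^{-d}\delta^{2d}$, which proves (5).

A cube of side $\sigma$ has volume $\sigma^{2d}$ and diameter $\sqrt{2d}\,\sigma$. So $\mathbb E\,\#Z(\theta)\le C\sigma^{-d}$, and $Z(\theta)$ is almost surely finite. By Proposition 4.1, the stationary set is the disjoint union of $\#Z(\theta)$ polytopes. The objective is constant on each, so each contains at most one strict local maximizer. ∎

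### B.4 Proof of Theorem 4.5

For $0<\eta\le n^{-2}$, let the actions be the grid points
$$
a\in\eta\mathbb Z^d\cap[-n^{-2},n^{-2}]^d .
$$
There are at least $(n^2\eta)^{-d}$ of them. There is one observation.

From any state, action $a$ leads to state $s\ge1$ with probability $\frac1n+a_s$, and to state $0$ with the remaining probability. With the convention $a_0=0$, define
$$
r(s,a)=a_s-\frac1n\sum_{j=1}^da_j-\gamma|a|^2 .
$$
All transition probabilities are positive, and $|r|\le1$.

Let $Q$ be the cube of side $\sigma\le n^{-2}$ centered at the uniform initial distribution and $\xi=0$. Write $\rho_s=\frac1n+\lambda_s$ for $s\ge1$, and let $\bar a=\mathbb E_\pi a$. The occupancy of state $s\ge1$ is $H/n+\lambda_s+\gamma H\bar a_s$. Hence
$$
\begin{aligned}
J_\theta(\pi)&=\text{const}-\gamma H\,\mathbb E_\pi|a|^2+(\lambda+\gamma H\bar a)\cdot(\bar a+\xi)\\
&=\text{const}-\gamma H\,\mathbb E_\pi|a-\bar a|^2+v\cdot\bar a ,
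\end{aligned}
$$
where $v=\lambda+\gamma H\xi$ satisfies $|v|\le C\sigma$.

Take $\eta=C\max\{\sigma,\sqrt\varepsilon\}$, with $C$ large enough that
$$
|v|\le\gamma H\eta/4\quad\text{and}\quad\gamma H\eta^2/8>\varepsilon .
$$
For small $\sigma$ and $\varepsilon$, this choice satisfies $\eta\le n^{-2}$.

Fix an action $a$, and let $\pi_a$ be the policy that always plays it. Consider $\pi=(1-t)\pi_a+t\pi'$, where $\pi'$ gives no mass to $a$ and $0<t\le\frac12$. Put $R=\mathbb E_{b\sim\pi'}|b-a|^2\ge\eta^2$. The variance of the action under $\pi$ is at least $t(1-t)R$, and $|\bar a-a|\le tR/\eta$. Therefore
$$
J_\theta(\pi)-J_\theta(\pi_a)\le-tR\Big(\frac{\gamma H}2-\frac{|v|}\eta\Big)\le-\frac{t\gamma H\eta^2}4 .
$$
This is negative for $0<t\le\frac12$ and less than $-\varepsilon$ at $t=\frac12$. So the component of $\pi_a$ in $\{J_\theta\ge J_\theta(\pi_a)-\varepsilon\}$ lies in $\{t<\frac12\}$, and $\pi_a$ is its unique maximizer.

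Every deterministic policy is thus an $\varepsilon$-peak for every $\theta\in Q$. Their number is at least $(n^2\eta)^{-d}\ge c\min\{\sigma^{-1},\varepsilon^{-1/2}\}^d$. ∎
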